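# Tallies versus winners: a short proof of equal leakage for vote guessing under symmetric priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** McIver, Rabehaja, Wen and Morgan proved that, in a first-past-the-post election with a uniform prior, publishing the tallies leaks exactly as much as publishing the winner. This holds both for an adversary who guesses one vote and for one who tries to guess as many votes as possible. We give a short, self-contained proof, consisting of one average over the voters. It applies to every prior that is invariant under permuting the voters, and to every tie-breaking rule that depends only on the tallies.

For the uniform prior and a fixed number of candidates, the same average also gives their law of large electorates, with an explicit bound.

## 1. Introduction

An election authority has to say who won, and it usually says by how much. The extra figures help the public to check the count, but they also carry information about secret ballots. Do they help an adversary to guess how somebody voted?

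McIver, Rabehaja, Wen and Morgan [4] studied this question using Quantitative Information Flow. Their main result, Theorem 5.2, says that for a uniform prior and two natural measures of success the answer is no. Their detailed proof evaluates the leakage of the tallies by induction and multinomial counting, and then transfers the answer to the winner.

We show that both announcements can be handled at once, without any of that counting. Our contributions are as follows.

1. We give a short proof of the main theorem of [4] (Theorems 4.3 and 5.2). It needs only that the prior and the announcement treat the voters symmetrically, and that the announcement identifies a candidate with the most votes.
2. For the uniform prior, $n$ voters and $m\ge2$ options, we show that every symmetric announcement has leakage within $\sqrt{m(m-1)/n}$ of 1, for the three gain functions of [4] (Theorem 5.1).
3. We recover the two remaining theorems of [4] (Theorems 5.3 and 5.4). The first of these needs at least two voters, a hypothesis left unstated there.

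Theorems 5.1–5.4 are numbered to match their counterparts in [4].

## 2. Related work

The closest work is [4] itself, which uses the gain functions of Alvim et al. [1]. Its informal sketch already says that the adversary should guess the winner. The formula for vulnerability as an expected largest tally is also due to [4], for the uniform prior, and its Lemma A.7 uses symmetry between voters. The detailed proof takes six lemmas and a corollary. These include an induction on Hamming distances with nested cases, several multinomial calculations, and an appeal to channel refinement. We use none of them.

Publishing tallies is equivalent to publishing shuffled ballots, whose information flow was studied by Jurado et al. [3]. Su, Cheng and Wang [7, Theorem 1] compute the posterior distribution of one user's message after shuffling. For independent, identically distributed messages it is the empirical distribution, a standard consequence of exchangeability. The shortest route to Theorem 5.2 that we can assemble from this literature derives that posterior, optimises the guess, and then compares winner with tallies by refinement. Our proof averages directly over the ballot boxes behind *any* symmetric announcement, so it needs neither the posterior nor the comparison.

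The ingredients are classical, and we do not claim them. In the analysis of Boolean functions, transitive symmetry makes the degree-one Fourier coefficients equal, and a pointwise inequality shows that majority maximises expected agreement with the voters [5, Chapter 2]. Our argument follows that pattern. The book [2] gives a general account of information flow, including voting. We cite [2] and [3] from memory, and have not compared their proofs with ours.

## 3. Review of quantitative information flow

A *prior* $\pi$ is a probability distribution on a finite set $\mathcal B$ of secrets. A *channel* $K$ is a non-negative matrix whose rows sum to 1, where $K_{by}$ is the probability of observing $y$ when the secret is $b$. A *gain function* $g(w,b)$ is the reward for guessing $w$ when the secret is $b$.

**Definition 3.1.** The prior vulnerability, posterior vulnerability and leakage are

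$$
V_g[\pi]:=\max_w\sum_b\pi_b\,g(w,b),\qquad
V_g[\pi\triangleright K]:=\sum_y\max_w\sum_b\pi_bK_{by}\,g(w,b),
$$

$$
\mathcal L_g[\pi,K]:=V_g[\pi\triangleright K]\,/\,V_g[\pi].
$$

The second formula is equation (2) of [4], with the probability of $y$ cancelled against the normalising factor of the posterior. We call $\sum_b\pi_bK_{by}\,g(w,b)$ the *score* of the guess $w$ at $y$. Thus posterior vulnerability is the sum of the best scores.

### 3.1. Ballots and guesses

Let $\mathcal E$ be a set of $n\ge1$ voters and $\mathcal C$ a set of $m\ge2$ candidates. A secret is a *ballot box* $b\in\mathcal B:=\mathcal E\to\mathcal C$, and $\upsilon$ is the uniform prior on $\mathcal B$. Writing $[\,\cdot\,]$ for the indicator of a condition, put

$$
\#_c(b):=\sum_e[b_e=c],\qquad M(b):=\max_c\#_c(b).
$$

Candidate $c$ *leads* in $b$ if $\#_c(b)=M(b)$.

**Definition 3.2** ([4]). For $c\in\mathcal C$, $e\in\mathcal E$ and $b'\in\mathcal B$, define

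$$
\alpha((c,e),b):=[b_e=c],\qquad
\#\alpha(b',b):=\sum_e[b_e=b'_e],\qquad
\neg\alpha((c,e),b):=[b_e\ne c].
$$

These reward, respectively, guessing one vote, guessing many votes, and naming a candidate whom a voter did not choose. The adversary may pick the voter $e$ after seeing the announcement.

## 4. Formalising symmetry in elections

**Definition 4.1.** A prior $\pi$ is *symmetric* if permuting the entries of $b$ never changes $\pi_b$. A channel $K$ is *symmetric* if doing so never changes $K_{by}$. A channel *names a leader* if for each observation $y$ there is a candidate $c_y$ who leads in every $b$ with $K_{by}>0$.

Given $\pi$ and $K$, write

$$
S_y(c,e):=\sum_b\pi_bK_{by}\,[b_e=c].
$$

**Lemma 4.2.** If $\pi$ and $K$ are symmetric then, for all $y$, $c$ and $e$,

$$
S_y(c,e)=\frac1n\sum_b\pi_bK_{by}\,\#_c(b).
$$

*Proof.* Swapping the votes of $e$ and $e'$ is a bijection of $\mathcal B$ that preserves $\pi_bK_{by}$, so $S_y(c,e)=S_y(c,e')$. Now average over $e'$. □

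**Theorem 4.3.** If $\pi$ and $K$ are symmetric and $K$ names a leader, then

$$
n\,V_\alpha[\pi\triangleright K]\;=\;V_{\#\alpha}[\pi\triangleright K]\;=\;\sum_b\pi_b\,M(b).
$$

*Proof.* Fix $y$ and put $M_y:=\sum_b\pi_bK_{by}M(b)$. Since $\#_c(b)\le M(b)$, Lemma 4.2 gives

$$
S_y(c,e)\le M_y/n,\qquad\text{with equality when }c=c_y.
$$

For $\alpha$, the guess $(c,e)$ scores $S_y(c,e)$, so the best score is $M_y/n$. For $\#\alpha$, the guess $b'$ scores $\sum_eS_y(b'_e,e)$, so the best score is $M_y$. Finally $\sum_yM_y=\sum_b\pi_bM(b)$, because the rows of $K$ sum to 1. □

The right-hand side does not mention $K$, and this is why tallies and winner leak equally.

## 5. Case studies

### 5.1. First-past-the-post

The *tally channel* $T$ announces $(\#_c(b))_{c\in\mathcal C}$. A *winner channel* $W$ announces one leading candidate, breaking ties by any deterministic or random rule that depends only on the tallies. This includes the rule of [4], which takes the first leader in a fixed order. Both $T$ and $W$ are symmetric, and both name a leader.

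We begin with the law of large electorates.

**Theorem 5.1.** For every symmetric channel $K$ and every $g\in\{\alpha,\#\alpha,\neg\alpha\}$,

$$
\bigl|\mathcal L_g[\upsilon,K]-1\bigr|\le\sqrt{m(m-1)/n}.
$$

In particular, these leakages of $T$ and $W$ tend to 1 as $n\to\infty$ with $m$ fixed.

*Proof.* See Appendix A. □

Next is the main theorem, which is stated in [4] for $\pi=\upsilon$.

**Theorem 5.2.** For every symmetric prior $\pi$,

$$
\mathcal L_\alpha[\pi,W]=\mathcal L_\alpha[\pi,T]
\qquad\text{and}\qquad
\mathcal L_{\#\alpha}[\pi,W]=\mathcal L_{\#\alpha}[\pi,T].
$$

*Proof.* The numerators agree by Theorem 4.3, and the denominators do not depend on the channel. □

For example, take three voters, two candidates and the uniform prior. Two ballot boxes have $M=3$ and six have $M=2$, so the mean of $M$ is $9/4$. Either announcement therefore raises $V_\alpha$ from $1/2$ to $3/4$, giving the leakage $3/2$ found in [4, Section 3.1].

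For $\neg\alpha$ the adversary wants to know who came last, and here the tallies do help.

**Theorem 5.3.** If $m\ge3$, $n\ge2$ and $W$ breaks ties by a fixed order, then $\mathcal L_{\neg\alpha}[\upsilon,W]<\mathcal L_{\neg\alpha}[\upsilon,T]$.

*Proof.* See Appendix B. □

The condition $n\ge2$ is necessary, since with one voter both channels reveal the vote.

### 5.2. Instant run-off

Now each vote is one of the $m!$ rankings of the candidates, and the adversary's guesses concern whole rankings. Channel $P$ announces how often each ranking occurs, and channel $F$ announces the tallies of first preferences.

**Theorem 5.4.** For the uniform prior and fixed $m$, the leakages of $P$ and $F$ for $\alpha$, $\#\alpha$ and $\neg\alpha$ tend to 1 as $n\to\infty$.

*Proof.* Both channels are symmetric, so Theorem 5.1 applies with the rankings in place of the candidates. □

## 6. Discussion and conclusions

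Theorem 5.2 rests on two facts: symmetry makes every voter an equally good target, and a leader is the best guess for an average voter. Uniformity and independence play no part. The theorem therefore also covers an adversary who knows opinion polls, or believes votes to be correlated, provided that this knowledge does not distinguish between voters.

Some assumption on the prior is needed. Take two voters and candidates $1,2,3$, with ties going to the smaller number, and let $\pi$ be uniform on $\langle1,2\rangle$ and $\langle3,1\rangle$. The winner is always 1, whereas the tallies reveal both votes. Hence $V_\alpha[\pi\triangleright W]=1/2$ but $V_\alpha[\pi\triangleright T]=1$. Against an adversary with knowledge of particular voters, withholding the tallies can improve privacy.

## Appendix A. Proof of Theorem 5.1

Let $\delta(b):=\max_c|\#_c(b)/n-1/m|$, and let $D$ be its mean under $\upsilon$. Each $\#_c$ is binomial with parameters $n$ and $1/m$, so

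$$
\begin{array}{cll}
 & D^2 & \\
\le & \sum_b\upsilon_b\,\delta(b)^2 & \text{“Cauchy–Schwarz”}\\
\le & \sum_c\operatorname{Var}(\#_c/n) & \text{“a maximum of squares is at most their sum”}\\
= & (m-1)/(mn). & \text{“binomial variance”}
\end{array}
$$

Put $p_y:=\sum_b\upsilon_bK_{by}$ and $d_y:=\sum_b\upsilon_bK_{by}\,\delta(b)$, so that $\sum_yp_y=1$ and $\sum_yd_y=D$. By Lemma 4.2,

$$
|S_y(c,e)-p_y/m|\le d_y\qquad\text{for all }c,e.
$$

The scores for $\alpha$, $\#\alpha$ and $\neg\alpha$ are $S_y(c,e)$, $\sum_eS_y(b'_e,e)$ and $p_y-S_y(c,e)$. Maximising and summing over $y$, we find that the posterior vulnerabilities lie within $D$, $nD$ and $D$ of

$$
1/m,\qquad n/m,\qquad 1-1/m,
$$

respectively. These three numbers are the prior vulnerabilities, because each vote is uniform under $\upsilon$. Dividing by them, and using $1-1/m\ge1/m$, shows that each leakage is within $mD\le\sqrt{m(m-1)/n}$ of 1. □

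*Remark.* Using the balls-into-bins estimates of [6], the authors of [4] also give the approximation $1+\sqrt{2m\ln m/n}$ for the leakage of $T$ and $W$ under $\#\alpha$. It is not part of their theorem statements, and for fixed $m$ the sharp constant is different.

Indeed, let $G_1,\dots,G_m$ be independent standard normals with average $\bar G$. By the central limit theorem, the variables $(\#_c-n/m)/\sqrt{n/m}$ converge jointly in distribution to $(G_c-\bar G)_c$. Their maximum has second moment at most $m-1$, so its mean converges to $\gamma_m:=\mathbb E\max_cG_c$. By Theorem 4.3 the leakage is therefore $1+(\gamma_m+o(1))\sqrt{m/n}$.

## Appendix B. Proof of Theorem 5.3

For a symmetric channel $K$, Lemma 4.2 gives

$$
V_{\neg\alpha}[\upsilon\triangleright K]
=1-\frac1n\sum_y\min_c\sum_b\upsilon_bK_{by}\,\#_c(b)
\;\le\;1-\frac1n\sum_b\upsilon_b\min_c\#_c(b).
$$

Equality holds exactly when, for each $y$, some one candidate has the fewest votes in every $b$ with $K_{by}>0$. This is true of $T$.

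It fails for $W$ at the observation $a$, where $a$ is the first candidate in the tie-breaking order. Given any candidate $c$, let one voter choose $c$ and all the others choose $a$. Since $n\ge2$, the announced winner is $a$. But $c$ has a vote and, since $m\ge3$, some candidate has none. So $c$ does not have the fewest votes in this box.

Hence $V_{\neg\alpha}[\upsilon\triangleright W]<V_{\neg\alpha}[\upsilon\triangleright T]$, and dividing by the common prior vulnerability completes the proof. □
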